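\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\intercal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\fit}{\mathrm{fit}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bs}{\mathrm{bs}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{assumption}

\title{Mixture Matrix Completion with Arbitrary Matrices and Labels:\\
Agnostic and Exact Guarantees from a Lifted Relaxation}
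\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixture matrix completion, where each observed entry comes from one of $K$ unknown rank-$r$ matrices and carries no label saying which. Generic mixtures are known to be identifiable, but the proof gives no efficient algorithm. We give a polynomial-time algorithm for every fixed rank, and its main guarantee makes no assumption on the matrices or the labels. The matrices may be coherent, ill-conditioned or share subspaces, the labels may be adversarial, and any fraction of the data may be outliers. The algorithm predicts $K$ values per entry and is correct as often as the best $K$ rank-$r$ matrices, up to an additive $\epsilon$. For uniformly sampled $L$-bit entries, where correct means exactly equal, it needs $n(2KrL/\epsilon)^{O(r^2)}$ samples, with $n$ the number of rows plus columns. For matrices in general position and random labels, it recovers every matrix and every label exactly. The method relaxes the labels, lifts them to positive semidefinite matrices, and is analyzed through a rank-one witness. Under a standard hardness assumption, the main guarantee cannot be had with polynomial dependence on the rank.
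\end{abstract}

\section{Introduction}

This paper is about completing several low-rank matrices whose entries have been mixed together. An observation consists of a position $(i,j)\in[n_1]\times[n_2]$ and a response
\begin{align}
\label{eq:model}
y=M_z(i,j)+e,\qquad |e|\le\Delta ,
\end{align}
where $M_1,\dots,M_K\in\real^{n_1\times n_2}$ are unknown matrices of rank at most $r$ and the label $z\in[K]$ is hidden.

\citet{pimentel2018} introduced this problem under the name mixture matrix completion (MMC). It describes ratings from shared accounts, network distances measured along changing routes, and mixed genomic samples. He proved that generic noiseless mixtures are identifiable from $O(K\max\{r,\log n_1\})$ entries per column when there are enough columns, with no incoherence condition. His argument is combinatorial and does not give an efficient procedure. The alternating method he proposed depends on its initialization and has no guarantee. This leaves the question of whether such mixtures can be completed in polynomial time from a nearly linear number of entries. We answer it for every fixed rank, and we also handle mixtures that are not generic.

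\paragraph{Related Work.}
A single incoherent matrix can be completed by convex programming \citep{candes2009}, also when a small fraction of the entries is corrupted \citep{chen2013}. See \citet{hariri2026} and \citet{yan2026} for recent work on the optimal sampling rate. \citet{eriksson2012} allow several matrices, but all entries of a column share one label. \citet{chen2021} name MMC as a motivation and solve its analogue with dense Gaussian measurements, for components with weakly correlated subspaces. Entry sampling is outside their analysis.

Two lines of work avoid incoherence. Semidefinite relaxations learn bounded matrices and pairwise labelings agnostically \citep{srebro2005,hazan2012,christiano2014}. Applied directly to real entries, they pay polynomially for the inverse accuracy, that is, exponentially in the number of bits. \citet{kelner2023} complete most rows and columns of one arbitrary low-rank matrix with polylogarithmic dependence on the accuracy, and with a much better dependence on $r$ than ours. They repeatedly shrink the residual, and our outer loop follows this pattern. Their step needs the residual to have low rank, which fails in a mixture. Algorithms for $\ell_0$ low-rank approximation \citep{bringmann2017} tolerate outliers, but they may read any entry and they lose a multiplicative factor in the error.

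Our relaxation resembles the approach of \citet{barik2022} to sparse mixed linear regression. They relax the labels to a box, lift the unknowns to positive semidefinite matrices, and build a rank-one witness from the ground truth. We follow them in relaxing the labels, while our lift and witness concern a different object. We do not rely on their theorems.

\paragraph{Contribution.}
Our results are the following.
\begin{itemize}
\item \textbf{An Agnostic Guarantee}: We compete with the best $K$ matrices of rank $r$ on arbitrary data, using lists of size $K$. For fixed $r$, the number of samples is linear in the dimension, polynomial in $K$, and polylogarithmic in the inverse accuracy (Theorem~\ref{thm:main}). To our knowledge this is new even for $K=1$.
\item \textbf{Exact Recovery}: For matrices in general position with random labels, we recover all matrices and labels in polynomial time, with no incoherence or conditioning requirement (Theorem~\ref{thm:exact}).
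\item \textbf{A Lifted Relaxation}: We show that, given a coarse solution, the labels needed for a finer one are constant on rectangles. They therefore have a rank-one lift, and the resulting convex relaxation can be rounded without loss.
\item \textbf{A Lower Bound}: If noisy sparse parities are hard to predict, the agnostic guarantee cannot be obtained with polynomial dependence on $r$ (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Problem Setup}
\label{sec:setup}

Let $n=n_1+n_2$. We receive independent samples from an unknown distribution $P$ of triples $(i,j,y)\in[n_1]\times[n_2]\times[-B,B]$. The marginals of $i$ and $j$ are $\mu$ and $\nu$. For matrices $F_1,\dots,F_b\in\real^{n_1\times n_2}$ and a radius $\tau$, let
\begin{align*}
\fit_\tau(F_1,\dots,F_b)=P\Big(\min_{k\in[b]}|y-F_k(i,j)|\le\tau\Big).
\end{align*}
We read $F_1(i,j),\dots,F_b(i,j)$ as a list of predictions at position $(i,j)$. The integers $K,r\ge1$, the range $B$ and the tolerance $\Delta\in(0,B]$ are given.

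Without assumptions, the most one can ask for is a list that is correct at most positions. To see this, let $a=(2,1,\dots,1)^\T$ and compare the mixtures $\{a\one^\T,\one a^\T\}$ and $\{\one\one^\T,aa^\T\}$ under uniform labels. They have no matrix in common, yet the law of $y$ is the same at every position except $(1,1)$. A sample that misses this position determines neither the matrices nor the list there.

A \emph{rectangle} is a possibly empty set $I\times J\subseteq[n_1]\times[n_2]$, and $\one_I$ is the indicator vector of $I$. We write $W\succeq0$ for a symmetric positive semidefinite matrix. The symbols $P(\cdot)$ and $\E_P$ refer to a fresh triple, while $\E$ averages over the samples and the random choices of the algorithm. All inputs are rational, and running times include a polynomial in their bit length. Constants hidden by $O(\cdot)$ are absolute. Proofs omitted from the main text are in the appendix.

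\section{A Lifted Label Relaxation}
\label{sec:relaxation}

We first write down the combinatorial problem whose value we want to match.

\begin{definition}[Standard MMC]
\begin{align}
\label{eq:standard}
\OPT=\sup\big\{\fit_\Delta(M_1,\dots,M_K)\;:\;\operatorname{rank}(M_k)\le r\text{ for all }k\in[K]\big\}.
\end{align}
\end{definition}

Under model~\eqref{eq:model} we have $\OPT=1$, however the labels and the noise depend on the position. If a fraction $\rho$ of the distribution consists of outliers, then $\OPT\ge1-\rho$.

Relaxing the labels and lifting the parameters, as \citet{barik2022} do, leaves spurious stationary points here (Appendix~\ref{app:direct}). We instead enumerate candidates for the parameters and lift the labels. Suppose we have candidate matrices $H_1,\dots,H_N$, an integer budget $b\ge1$, a radius $\tau$, and a known set $\calE$ of triples that we still wish to explain. The relaxed label $t_c(i,j)\ge0$ is the weight of candidate $c$ at position $(i,j)$. A triple earns the reward
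\begin{align*}
\phi_t(i,j,y)=\one\{(i,j,y)\in\calE\}\cdot\min\Big\{1,\sum_{c:\,|y-H_c(i,j)|\le\tau}t_c(i,j)\Big\}.
\end{align*}

\begin{definition}[Lifted MMC]
Given samples $(i_a,j_a,y_a)$, $a\in[s]$, the program in the variables $W_1,\dots,W_N\in\real^{n\times n}$ is
\begin{align}
\label{eq:lifted}
\begin{array}{lll}
\max & \frac1s\sum_{a=1}^s\phi_t(i_a,j_a,y_a)&\\[3pt]
\text{subject to} & W_c\succeq0,\quad\operatorname{diag}(W_c)\le b,\quad t_c\ge0&\text{for all }c,\\[2pt]
&\sum_{c=1}^Nt_c(i,j)\le b&\text{for all }(i,j),
\end{array}
\end{align}
where $t_c$ is the upper right $n_1\times n_2$ block of $W_c$.
\end{definition}

The intended solutions for $b=1$ come from partitions of the positions into rectangles $I_c\times J_c$, one for each candidate:
\begin{align}
\label{eq:rankone}
W_c=\begin{bmatrix}\one_{I_c}\\ \one_{J_c}\end{bmatrix}\begin{bmatrix}\one_{I_c}^\T&\one_{J_c}^\T\end{bmatrix},\qquad t_c=\one_{I_c}\one_{J_c}^\T .
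\end{align}
A sum of $b$ such solutions is feasible for budget $b$. Program~\eqref{eq:lifted} maximizes a concave function over a convex set. Its solution may be fractional, but the responses lie on a line, so systematic sampling \citep{madow1949} rounds it without loss.

\begin{restatable}{lemma}{LemRound}
\label{lem:round}
From a feasible point of~\eqref{eq:lifted} one can sample, in polynomial time, matrices $F_1,\dots,F_b$ such that each $F_k(i,j)$ lies in $\{0,H_1(i,j),\dots,H_N(i,j)\}$ and every fixed triple satisfies $\min_k|y-F_k(i,j)|\le\tau$ with probability at least $\phi_t(i,j,y)$.
\end{restatable}

Fix $\alpha\in(0,1)$. The procedure $\textsc{Fit}(b,\tau,\calE)$ draws $s=\lceil100b^2N^2n/\alpha^2\rceil$ fresh samples, finds a feasible point of~\eqref{eq:lifted} within $\alpha/2$ of the optimum, and rounds it by Lemma~\ref{lem:round}. Its analysis uses the max-norm argument of \citet{srebro2005}.

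\begin{restatable}{lemma}{LemFit}
\label{lem:fit}
Given a membership test for $\calE$, \textsc{Fit} runs in time polynomial in $n$, $N$, $b$ and $1/\alpha$. For every feasible $t^*$ that does not depend on the fresh samples, its output satisfies
\begin{align*}
\E\,P\Big((i,j,y)\in\calE,\ \min_{k\in[b]}|y-F_k(i,j)|\le\tau\Big)\ge\E_P\,\phi_{t^*}-\alpha .
\end{align*}
\end{restatable}

\section{Main Results}

\subsection{Assumptions}

The main theorem uses only our first assumption, which concerns the positions.

\begin{assumption}[Sampling]
\label{as:sampling}
For a known $\kappa\ge1$, each position has probability $P(i,j)\le\kappa\,\mu(i)\nu(j)$.
\end{assumption}

Uniform sampling has $\kappa=1$, as does every product distribution. The next two assumptions are needed only for exact recovery.

\begin{assumption}[Random Labels]
\label{as:labels}
The matrices $M_k$ have rank at most $r$ and integer entries in $[-B,B]$, with $B\ge1$. The labels $z_{ij}\in[K]$ are independent, and each takes every value with probability at least a known $\pi>0$. We observe $Y_{ij}=M_{z_{ij}}(i,j)$ at independent uniform positions.
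\end{assumption}

This covers the model of \citet{pimentel2018}, in which each position is revealed independently. One simulates uniform draws by reading the revealed positions in random order and repeating earlier ones with the appropriate probability.

\begin{assumption}[General Position]
\label{as:gp}
Every $r\times r$ minor of every $M_k$ is nonzero. Moreover, for all $I,J$ of size $r+1$ and every non-constant pattern $\zeta:I\times J\to[K]$, the block $\big(M_{\zeta(i,j)}(i,j)\big)_{i\in I,j\in J}$ is nonsingular.
\end{assumption}

This is genericity stated for finite precision. A perturbation of the low-order bits of any instance enforces it.

\begin{restatable}{lemma}{LemGeneric}
\label{lem:generic}
Write $M_k=U_kV_k^\T$ with $U_k\in\real^{n_1\times r}$ and $V_k\in\real^{n_2\times r}$. Assumption~\ref{as:gp} holds for all factors outside a proper algebraic subset. If independent uniform elements of $\{1,\dots,A\}$ are added to the entries of arbitrary factors, it fails with probability at most $4(r+1)n^{2r+2}K^{(r+1)^2}/A$.
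\end{restatable}

The last assumption is used only for the lower bound. It is the prediction form of the sparse learning parity with noise conjecture, which goes back to \citet{feige2002} and \citet{alekhnovich2003}.

\begin{assumption}[Hardness of Noisy Sparse Parities]
\label{as:hard}
For every $a>0$ there is an odd $p$ with the following property. Let $x$ be uniform in $\{0,1\}^r$. An example is a uniform $p$-subset $j\subseteq[r]$ together with the parity of $\sum_{l\in j}x_l$, flipped with probability $0.1$. No algorithm that uses $r^a$ examples and time polynomial in $r$ predicts the parity at a fresh subset with probability at least $0.6$ for all large $r$.
\end{assumption}

\subsection{Main Theorems}

\begin{theorem}[Agnostic Completion]
\label{thm:main}
Suppose Assumption~\ref{as:sampling} holds. For $\epsilon\in(0,1)$ let
\begin{align*}
L=\lceil\log_2(B/\Delta)\rceil,\qquad\Lambda=2\kappa Kr(L+1)/\epsilon .
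\end{align*}
There is an algorithm that draws $n\Lambda^{O(r^2)}$ samples, runs in time $n^{O(1)}\Lambda^{O(r^2)}$, and returns matrices $F_1,\dots,F_K$ with
\begin{align*}
\E\,\fit_{(1+\epsilon)\Delta}(F_1,\dots,F_K)\ge\OPT-\epsilon .
\end{align*}
\end{theorem}

The $F_k$ need not have low rank. For integer responses, take $\Delta=1/5$ and round the output to integers. The list then contains $y$ \emph{exactly} with probability at least $\OPT-\epsilon$. If $\kappa$, $K$, $L$ and $1/\epsilon$ are polylogarithmic in $n$, the sample size is $n\operatorname{polylog}n$ for fixed $r$, and $n^{1+o(1)}$ for $r=o(\sqrt{\log n/\log\log n})$.

The guarantee can be made to hold with high probability. Since the fit is at most one, a run reaches $\OPT-2\epsilon$ with probability at least $\epsilon$. Selecting among $O(\epsilon^{-1}\log(2/\beta))$ runs on a validation sample gives fit at least $\OPT-3\epsilon$ with probability $1-\beta$.

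\begin{restatable}[Exact Recovery]{theorem}{ThmExact}
\label{thm:exact}
There is an absolute constant $C$ such that the following holds. Suppose Assumption~\ref{as:labels} holds, let $\beta\in(0,1/2)$ and $\Gamma=r\log_2(4nB)/(\pi\beta)$, and assume $\min(n_1,n_2)\ge\Gamma^{Cr^2}$. There is an algorithm that draws at most $n\Gamma^{Cr^2}$ samples, runs in time $n^{O(1)}\Gamma^{O(r^2)}$, and with probability at least $1-\beta$ does the following.
\begin{enumerate}
\item It returns lists of size $K$ that contain all of $M_1(i,j),\dots,M_K(i,j)$ at all but a $\beta$ fraction of the positions.
\item If Assumption~\ref{as:gp} also holds, it returns $M_1,\dots,M_K$ exactly, up to their order, and the label of every observed entry.
\end{enumerate}
\end{restatable}

The logarithmic dependence on $B$ is needed for a nearly linear bound. For $r\ge2$, general position forces the rows of $M_1$ to be distinct on any $r$ columns, so $(2B+1)^r\ge n_1$.

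\begin{restatable}[Dependence on the Rank]{theorem}{ThmHard}
\label{thm:hard}
Under Assumption~\ref{as:hard}, no algorithm achieves the guarantee of Theorem~\ref{thm:main} with $n\Lambda^{O(1)}$ samples and $(n\Lambda)^{O(1)}$ time, even for $K=1$ and uniform sampling.
\end{restatable}

\section{Theoretical Analysis}

We maintain a list of $Q$ matrices that approximates each unknown matrix at most of the positions where that matrix explains the data. Different members of the list may be accurate at different positions, and we never try to make these choices consistent. Each round halves the error in two steps. Enumeration first produces more accurate candidates, but raises their number to $Q^{\Omega(r^2)}$. The relaxation then brings the number back to $Q$, which allows the round to be repeated.

\subsection{Spanning with Bounded Coefficients}

We use barycentric spanners \citep{awerbuch2004}, also known as maximal-volume bases \citep{goreinov2001}, in place of a conditioning assumption. Let $(v_x)_{x\in X}$ be a finite family in $\real^r$. A set $D\subseteq X$ \emph{covers} $x$ if $v_x=\sum_{x'\in D}\lambda_{x'}v_{x'}$ with all $|\lambda_{x'}|\le1$.

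Order the subsets of $X$ with linearly independent vectors first by size, then by the volume of the parallelepiped they span, and then by a fixed tie-breaking rule. The empty set is included. For $S\subseteq X$, let $\bs(S)$ be the greatest subset of $S$ in this order. The next lemma is the leave-one-out bound for stable compression schemes \citep[see][]{bousquet2020}.

\begin{restatable}{lemma}{LemSpan}
\label{lem:span}
Fix $A\subseteq X$, and let $x_1,\dots,x_{m+1}$ be independent draws from any distribution on $X$. The probability that $x_{m+1}$ lies in $A$ and is not covered by $\bs(A\cap\{x_1,\dots,x_m\})$ is at most $r/(m+1)$.
\end{restatable}

\subsection{Construction of the Candidates}
\label{sec:candidates}

The input is a list $T_1,\dots,T_Q$, a scale $\delta>0$ and a factor $\gamma\in(0,1]$. As in exhaustive sampling for dense problems \citep{arora1995}, we enumerate what can happen on a few random rows and columns. Put $g=\lceil r(r+2)/\gamma\rceil$, $h=\delta/g$, $Q'=Q(2g+1)$ and
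\begin{align*}
\calT=\big\{T_q+lh\one\one^\T\;:\;q\in[Q],\ l\in\{-g,\dots,g\}\big\}.
\end{align*}
\begin{enumerate}
\item Draw $m_1=\lceil2\kappa r/\alpha\rceil$ landmark columns from $\nu$. A \emph{row type} $\sigma$ is a sequence of at most $r$ pairs $(j_a,S_a)$, where $j_a$ is a landmark column and $S_a\in\calT$. There are at most $N_1=(1+m_1Q')^r$ row types. Each type gives every row $i$ a feature vector $x_i^\sigma=(S_a(i,j_a))_a\in\real^r$, padded with zeros.
\item Draw $m_2=\lceil2\kappa rN_1/\alpha\rceil$ landmark rows from $\mu$. A \emph{column type} $\omega$ is a sequence of at most $r$ pairs $(i_a,S'_a)$, where $i_a$ is a landmark row and $S'_a\in\calT$. There are at most $N_2=(1+m_2Q')^r$ column types.
\item Each pair $c=(\sigma,\omega)$ defines a candidate. If the vectors $x^\sigma_{i_a}$ are linearly independent and $x_i^\sigma=\sum_ad_ax^\sigma_{i_a}$ with all $|d_a|\le1$, set
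\begin{align}
\label{eq:candidate}
H_c(i,j)=\sum_ad_aS'_a(i_a,j)\qquad\text{for all }j.
\end{align}
Otherwise, set row $i$ of $H_c$ to zero.
\end{enumerate}
Each landmark is a coordinate of a separate fresh sample. The number of candidates is $N\le N_1N_2$, and computing them takes only linear algebra in dimension $r$.

\subsection{Construction of the Witness}

Let $M$ be a matrix of rank at most $r$. The positions where the list already approximates $M$ form the set
\begin{align}
\label{eq:G}
G=\Big\{(i,j):\min_{q\in[Q]}|T_q(i,j)-M(i,j)|\le\delta\Big\}.
\end{align}
Both $G$ and the minimizing index $q$ can be arbitrary. Even so, the choice of a good candidate can be made constant on rectangles.

\begin{restatable}[Rank-One Witness]{theorem}{ThmWitness}
\label{thm:witness}
Suppose Assumption~\ref{as:sampling} holds, and fix $M$ and $T_1,\dots,T_Q$. For each draw of the landmarks there are a partition of the positions into rectangles $I_c\times J_c$, one for each candidate, and a set $G'\subseteq G$ such that
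\begin{align*}
|H_c(i,j)-M(i,j)|\le\gamma\delta\qquad\text{for all }c\text{ and all }(i,j)\in G'\cap(I_c\times J_c).
\end{align*}
Moreover, $\E\,P\big((i,j)\in G\setminus G'\big)\le\alpha$, where the expectation is over the landmarks.
\end{restatable}

\paragraph{Proof Sketch.}
The full proof is in Appendix~\ref{app:witness}. It has three parts.
\begin{itemize}
\item Each row picks a spanner among the landmark columns at which it is approximately known. This determines its type.
\item On the rows of one type, most columns of $M$ are nearly linear functions of the features. Each column picks a spanner among the landmark rows of that type at which it is approximately known. This choice depends on a row only through its type, which produces rectangles.
\item All coefficients lie in $[-1,1]$, so the grid error $h$ grows by a factor of at most $r(r+2)$.
\end{itemize}

\subsection{Halving the Error}

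Set $\alpha=\epsilon/(3K(L+1))$, $Q=\lceil1/\alpha\rceil$ and $\delta_\ell=2^{L-\ell+2}\Delta$. The initial list consists of $Q$ zero matrices. Round $\ell=0,\dots,L-1$ proceeds as follows.
\begin{enumerate}
\item Build the candidates from the current list, with $\delta=\delta_\ell$ and $\gamma=1/8$. Let $\tau=\Delta+\delta_\ell/8$, and let $\calE_1$ be the set of all triples.
\item For $q=1,\dots,Q$, compute $F^q=\textsc{Fit}(1,\tau,\calE_q)$ and put $\calE_{q+1}=\{(i,j,y)\in\calE_q:|y-F^q(i,j)|>\tau\}$.
\item Round the entries of $F^1,\dots,F^Q$ to the nearest multiples of $\Delta$. This is the new list.
\end{enumerate}
For a fixed $M$, let $G_\ell$ be the set~\eqref{eq:G} for the list after $\ell$ rounds and the scale $\delta_\ell$. Define
\begin{align*}
\miss_\ell(M)=P\big(|y-M(i,j)|\le\Delta,\ (i,j)\notin G_\ell\big).
\end{align*}

\begin{restatable}{lemma}{LemHalve}
\label{lem:halve}
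Under Assumption~\ref{as:sampling}, every fixed matrix $M$ of rank at most $r$ satisfies $\E\,\miss_\ell(M)\le3\ell\alpha$ for $0\le\ell\le L$.
\end{restatable}

The loss is additive over the rounds, and it does not depend on the part of $P$ that $M$ fails to explain. For this reason the other components and the outliers do no harm.

\subsection{Returning to Standard MMC}

After the last round we build the candidates once more, with $\delta=\delta_L=4\Delta$ and $\gamma=\epsilon/4$. The output is $\textsc{Fit}(K,(1+\epsilon)\Delta,\calE)$, where $\calE$ is the set of all triples.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $M_1,\dots,M_K$ of rank at most $r$. Apply Theorem~\ref{thm:witness} to each $M_k$ with the final list. This gives a set $G'_k$ and a partition into rectangles. The sum of the $K$ corresponding lifts~\eqref{eq:rankone} is feasible for budget $K$. Call its labels $t^*$.

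Suppose $|y-M_k(i,j)|\le\Delta$ and $(i,j)\in G'_k$. The candidate that the $k$-th partition assigns to $(i,j)$ is within $\Delta+\gamma\delta_L=(1+\epsilon)\Delta$ of $y$, so $\phi_{t^*}(i,j,y)=1$. Lemma~\ref{lem:halve}, Theorem~\ref{thm:witness} and a union bound over $k$ give
\begin{align*}
\E\,\E_P\,\phi_{t^*}\ge\fit_\Delta(M_1,\dots,M_K)-K(3L\alpha+\alpha).
\end{align*}
Lemma~\ref{lem:fit} loses one more $\alpha$, so the total loss is at most $3K(L+1)\alpha=\epsilon$. The algorithm does not depend on $M_1,\dots,M_K$, so we may take the supremum over them.

It remains to count resources. The quantities $1/\alpha$, $Q'$ and $m_1$ are $\Lambda^{O(1)}$. Hence $N_1$ and $m_2$ are $\Lambda^{O(r)}$, and $N\le\Lambda^{O(r^2)}$. There are $LQ+1$ calls to \textsc{Fit}, each with at most $n\Lambda^{O(r^2)}$ samples. Bit lengths also stay small. By~\eqref{eq:candidate}, if the entries of one list are at most $X$ in absolute value, those of the next are at most $r(X+\delta_0)+\Delta$. Every list entry is therefore $\Delta$ times an integer with $O((L+1)\log(2r))$ bits.
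\end{proof}

\section{Concluding Remarks}

For every fixed rank, mixtures of low-rank matrices can be completed in polynomial time from a nearly linear number of entries. Prediction needs no condition on the matrices or labels, and general position with random labels gives exact recovery. The algorithm is not practical, and we report no experiments. Theorem~\ref{thm:hard} does not show that the exponent $r^2$ is optimal, and it does not apply to the setting of Theorem~\ref{thm:exact}. We also leave open whether the sample size can be made independent of the precision.

\appendix

\section{Lifting the Parameters Leaves Spurious Stationary Points}
\label{app:direct}

Take $n_1=n_2=1$, $K=2$ and the responses $(y_1,y_2,y_3)=(0,10,21)$. Let $S_a=(1,-y_a)^\T(1,-y_a)$. The direct analogue of the relaxation of \citet{barik2022}, without the sparsity penalties, is
\begin{align*}
\min\ \sum_{a=1}^3t_a\inner{S_a}{W}+(1-t_a)\inner{S_a}{U}\quad\text{over }t\in[0,1]^3,\ W,U\succeq0,\ W_{22}=U_{22}=1 .
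\end{align*}
Since $W_{11}\ge W_{12}^2$, and likewise for $U$, the best $W$ and $U$ for fixed $t$ are the rank-one lifts of the two weighted means. For $t=(1,0,0)$ the means are $0$ and $15.5$. Each response is strictly closer to its own mean, so this $t$ is also best for these $W$ and $U$. The point is therefore stationary. Its value is $60.5$, while $t=(1,1,0)$ achieves $50$.

The objective is invex with the kernel $(0,-W,-U)$, but this direction does not preserve $W_{22}=U_{22}=1$. The sufficiency theorem of \citet{hanson1981} needs one kernel for the objective and the constraints, so it does not apply. This is why we use the convex program~\eqref{eq:lifted}.

\section{Proof of Lemma~\ref{lem:round}}

\LemRound*
\begin{proof}
Draw $\theta$ uniformly from $[0,1)$. At position $(i,j)$, sort the candidates by $H_c(i,j)$. In this order, give them consecutive half-open intervals of lengths $t_c(i,j)$, starting from $0$. All intervals lie in $[0,b)$. Set $F_k(i,j)=H_c(i,j)$ if $\theta+k-1$ lies in the interval of $c$, and $F_k(i,j)=0$ if it lies in none.

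Fix $y$. The candidates with $|y-H_c(i,j)|\le\tau$ are consecutive in the order. Their intervals thus form one subinterval of $[0,b)$, whose length $\lambda$ is the sum of their weights. It contains one of $\theta,\theta+1,\dots,\theta+b-1$ with probability $\min\{1,\lambda\}\ge\phi_t(i,j,y)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:fit}}

\LemFit*
\begin{proof}
The feasible set of~\eqref{eq:lifted} is convex and all its entries lie in $[-b,b]$. It contains a ball of inverse polynomial radius around the point $W_c=\frac b2\mathrm{Id}+\frac b{4N}\one\one^\T$, $c\in[N]$. The objective is concave and piecewise linear. The ellipsoid method therefore finds a feasible $\alpha/2$-optimal point $\hat t$ in polynomial time \citep{gls1988}.

Let $\hat\E$ denote the average over the $s$ samples, and let $\xi_1,\dots,\xi_s$ be independent uniform signs. Let $w_{ca}\in\{0,1\}$ indicate that sample $a$ lies in $\calE$ and that $|y_a-H_c(i_a,j_a)|\le\tau$. The reward of sample $a$ is $\min\{1,\sum_cw_{ca}t_c(i_a,j_a)\}$. By symmetrization, and by contraction for the $1$-Lipschitz map $\min\{1,\cdot\}$ \citep[Chapter~26]{ssbd2014},
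\begin{align}
\label{eq:rad}
\E\sup_t\big(\hat\E\phi_t-\E_P\phi_t\big)\le\frac2s\sum_{c=1}^N\E\sup_t\sum_{a=1}^s\xi_aw_{ca}t_c(i_a,j_a).
\end{align}
Grothendieck's inequality, whose constant is less than $2$ \citep{krivine1979}, states that for every real matrix $A$ and all vectors $p_i,q_j$ of norm at most one,
\begin{align*}
\sum_{i,j}A_{ij}\inner{p_i}{q_j}\le2\max_{u\in\{\pm1\}^{n_1},\,v\in\{\pm1\}^{n_2}}u^\T Av .
\end{align*}
Each $W_c$ is the Gram matrix of vectors of norm at most $\sqrt b$. Hence each supremum on the right of~\eqref{eq:rad} is at most $2b\max_{u,v}\sum_a\xi_aw_{ca}u_{i_a}v_{j_a}$. Given the samples, this maximum ranges over $2^n$ centered sub-Gaussian variables with variance proxy $s$, so its mean is at most $\sqrt{2sn\ln2}$. Thus~\eqref{eq:rad} is at most $5bN\sqrt{n/s}\le\alpha/2$. It follows that
\begin{align*}
\E\,\E_P\phi_{\hat t}\ge\E\,\hat\E\phi_{\hat t}-\alpha/2\ge\E\,\hat\E\phi_{t^*}-\alpha=\E_P\phi_{t^*}-\alpha .
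\end{align*}
Since $\phi_{\hat t}$ vanishes outside $\calE$, Lemma~\ref{lem:round} completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:generic}}

\LemGeneric*
\begin{proof}
Assumption~\ref{as:gp} involves at most $2n^{2r+2}K^{(r+1)^2}$ determinants. Each is a polynomial of degree at most $2(r+1)$ in the entries of the factors. By the Schwartz--Zippel lemma and a union bound, it suffices to show that none is the zero polynomial. This is clear for the $r\times r$ minors.

Consider a non-constant pattern $\zeta$. Let $Z$ be an $(r+1)\times(r+1)$ matrix all of whose minors are nonzero, such as a Cauchy matrix. For each $k$, choose a position whose label is not $k$. Its cofactor is nonzero, so we can change that one entry of $Z$ to obtain a singular matrix $Z_k$. As $Z_k$ has rank at most $r$, some choice of factors gives $M_k(I,J)=Z_k$ for all $k$. The mixed block is then $Z$, which is nonsingular.
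\end{proof}

\section{Proof of Lemma~\ref{lem:span}}

\LemSpan*
\begin{proof}
First, $D=\bs(S)$ covers every $x\in S$. By maximality of its size, $v_x=\sum_{x'\in D}\lambda_{x'}v_{x'}$ for some coefficients. Replacing $v_{x'}$ by $v_x$ multiplies the volume by $|\lambda_{x'}|$, so maximality of the volume gives $|\lambda_{x'}|\le1$.

Now let $D^+=\bs(A\cap\{x_1,\dots,x_{m+1}\})$. Call an index $a$ essential if $x_a\in D^+$ and no other draw equals $x_a$. At most $r$ indices are essential. By exchangeability, $m+1$ is essential with probability at most $r/(m+1)$. If it is not, then $D^+\subseteq A\cap\{x_1,\dots,x_m\}$, so $D^+$ is also the greatest subset of this smaller set. It covers $x_{m+1}$ whenever $x_{m+1}\in A$.
\end{proof}

\section{Proof of Theorem~\ref{thm:witness}}
\label{app:witness}

\ThmWitness*
\begin{proof}
Write $M(i,j)=\inner{u_i}{v_j}$ with $u_i,v_j\in\real^r$. Call $S\in\calT$ \emph{accurate at} $(i,j)$ if $|S(i,j)-M(i,j)|\le h$. Since $gh=\delta$, every position in $G$ has an accurate matrix. Whenever there are several, we take the first in a fixed order.

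\paragraph{The rectangles.}
For each row $i$, using the family $(v_j)_j$, let
\begin{align*}
D_i=\bs\big(\{\text{landmark columns }j:(i,j)\in G\}\big).
\end{align*}
Let $\sigma(i)$ list the columns $j_a\in D_i$ in increasing order, each paired with a matrix $S_a$ that is accurate at $(i,j_a)$. This type does not depend on the landmark rows.

For each column $j$ and row type $\sigma$, let $A_{j\sigma}=\{i:\sigma(i)=\sigma,\ (i,j)\in G\}$. Using the family $(x_i^\sigma)_i$, let
\begin{align*}
D_{j\sigma}=\bs\big(\{\text{landmark rows in }A_{j\sigma}\}\big).
\end{align*}
Let $\omega(j,\sigma)$ list the rows $i_a\in D_{j\sigma}$ in increasing order, each paired with a matrix $S'_a$ that is accurate at $(i_a,j)$. For $c=(\sigma,\omega)$ define
\begin{align*}
I_c=\{i:\sigma(i)=\sigma\},\qquad J_c=\{j:\omega(j,\sigma)=\omega\}.
\end{align*}
A position $(i,j)$ lies in exactly one of these rectangles, namely that of $c=(\sigma(i),\omega(j,\sigma(i)))$. Let $G'$ consist of the positions $(i,j)\in G$ such that $D_i$ covers $j$ and $D_{j\sigma(i)}$ covers $i$.

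\paragraph{The error on $G'$.}
Let $(i,j)\in G'$, $\sigma=\sigma(i)=(j_a,S_a)_a$ and $\omega=\omega(j,\sigma)=(i_a,S'_a)_a$. Since $D_i$ covers $j$, we have $v_j=\sum_a\lambda_av_{j_a}$ with $|\lambda_a|\le1$. Pad $\lambda$ with zeros to a vector in $\real^r$. For every row $i'$ with $\sigma(i')=\sigma$, each $S_a$ is accurate at $(i',j_a)$. Hence
\begin{align}
\label{eq:linear}
\big|M(i',j)-\inner{\lambda}{x^\sigma_{i'}}\big|=\Big|\sum_a\lambda_a\big(M(i',j_a)-S_a(i',j_a)\big)\Big|\le rh .
\end{align}
The vectors $x^\sigma_{i_a}$ are linearly independent. Since $D_{j\sigma}$ covers $i$, we have $x_i^\sigma=\sum_ad_ax^\sigma_{i_a}$ with $|d_a|\le1$, and these are the coefficients in~\eqref{eq:candidate}. The row $i$ and all rows $i_a$ have type $\sigma$, so~\eqref{eq:linear} applies to each of them. The linear terms cancel, which leaves
\begin{align*}
\Big|M(i,j)-\sum_ad_aM(i_a,j)\Big|\le rh+r^2h .
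\end{align*}
Replacing each $M(i_a,j)$ by $S'_a(i_a,j)$ changes the sum by at most $rh$. Therefore $|M(i,j)-H_{(\sigma,\omega)}(i,j)|\le r(r+2)h\le\gamma\delta$.

\paragraph{The mass of $G\setminus G'$.}
Draw $i\sim\mu$ and $j\sim\nu$ independently of each other and of the landmarks. For each fixed $i$, Lemma~\ref{lem:span} shows that the probability that $(i,j)\in G$ and $D_i$ does not cover $j$ is at most $r/(m_1+1)\le\alpha/(2\kappa)$.

Next fix $j$ and the landmark columns. This fixes all sets $A_{j\sigma}$ and all feature vectors. For each $\sigma$, Lemma~\ref{lem:span} shows that the probability that $i\in A_{j\sigma}$ and $D_{j\sigma}$ does not cover $i$ is at most $r/(m_2+1)$. The sum over $\sigma$ is at most $N_1r/(m_2+1)\le\alpha/(2\kappa)$.

The expected mass of $G\setminus G'$ under $\mu\otimes\nu$ is thus at most $\alpha/\kappa$. By Assumption~\ref{as:sampling}, its expected mass under $P$ is at most $\alpha$.
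\end{proof}

\section{Proof of Lemma~\ref{lem:halve}}

\LemHalve*
\begin{proof}
If $|y-M(i,j)|\le\Delta$, then $|M(i,j)|\le B+\Delta\le\delta_0$. Hence $\miss_0(M)=0$.

Consider round $\ell<L$, and condition on its input list and its landmarks. Theorem~\ref{thm:witness} gives a set $G'\subseteq G_\ell$ and a partition. Let $t^*$ be the labels of the lift~\eqref{eq:rankone} of this partition, and let
\begin{align*}
\mathcal S=\{(i,j,y):|y-M(i,j)|\le\Delta,\ (i,j)\in G'\}.
\end{align*}
For a triple in $\mathcal S$, the candidate of its rectangle is within $\Delta+\delta_\ell/8=\tau$ of $y$. So in the $q$-th call to \textsc{Fit} we have $\phi_{t^*}=1$ on $\mathcal S\cap\calE_q$. Apply Lemma~\ref{lem:fit} conditionally on the earlier calls, and use $\calE_{Q+1}\subseteq\calE_q$:
\begin{align*}
\E\,P(\calE_q\setminus\calE_{q+1})\ge\E\,P(\mathcal S\cap\calE_q)-\alpha\ge\E\,P(\mathcal S\cap\calE_{Q+1})-\alpha .
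\end{align*}
The sets $\calE_q\setminus\calE_{q+1}$ are disjoint, so the left sides sum to at most one. Thus
\begin{align}
\label{eq:left}
\E\,P(\mathcal S\cap\calE_{Q+1})\le1/Q+\alpha\le2\alpha .
\end{align}

A triple in $\mathcal S\setminus\calE_{Q+1}$ has $|y-F^q(i,j)|\le\tau$ for some $q$. After rounding, the distance from this entry to $M(i,j)$ is at most
\begin{align*}
\Delta+\tau+\frac\Delta2=\frac{5\Delta}2+\frac{\delta_\ell}8\le\frac{\delta_\ell}2=\delta_{\ell+1},
\end{align*}
because $\delta_\ell\ge8\Delta$. Its position therefore lies in $G_{\ell+1}$. We conclude that
\begin{align*}
\miss_{\ell+1}(M)\le\miss_\ell(M)+P\big((i,j)\in G_\ell\setminus G'\big)+P(\mathcal S\cap\calE_{Q+1}).
\end{align*}
Take expectations. By Theorem~\ref{thm:witness} and~\eqref{eq:left}, the last two terms contribute at most $3\alpha$. The claim follows by induction.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}

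\ThmExact*
\begin{proof}
Note that $K\le1/\pi$. Let $\eta=\pi\beta^2/(256(r+1)^2)$.

\paragraph{Exact lists.}
Conditionally on $Y$, the samples are independent draws from a distribution with $\kappa=1$ and $\OPT=1$. Run the algorithm of Theorem~\ref{thm:main} with $\Delta=1/5$ and $\epsilon=\pi\eta/2$, so that $\Lambda\le\Gamma^{O(1)}$. Round its output to integers. As $(1+\epsilon)\Delta<1/2$, the expected fraction of positions whose list omits $Y_{ij}$ is at most $\epsilon$.

Call a position \emph{bad} if its list omits some $M_k(i,j)$. Given the samples and the random choices of the algorithm, the labels at unobserved positions keep their original laws. At a bad unobserved position, the list therefore omits $Y_{ij}$ with conditional probability at least $\pi$. The expected fraction of such positions is thus at most $\epsilon/\pi=\eta/2$. The fraction of observed positions is at most $2\Lambda^{O(r^2)}/\min(n_1,n_2)$, which is at most $\eta/2$ if $C$ is large enough. So the expected fraction of bad positions is at most $\eta$. By Markov's inequality, the first claim fails with probability at most $\eta/\beta\le\beta/4$.

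From now on suppose Assumption~\ref{as:gp} holds. The $K$ values at a position are then distinct. Indeed, if $M_k(i,j)=M_l(i,j)$ with $k\ne l$, changing this one label in an $(r+1)\times(r+1)$ block of $M_k$ would give a singular block with a non-constant pattern. Hence, at a position that is not bad, the list consists of exactly the $K$ true values.

\paragraph{A seed block.}
Choose uniformly random sets $I_0$ of $r+1$ rows and $J_0$ of $r+1$ columns. Call a column $j$ \emph{spoiled} if $I_0\times\{j\}$ contains a bad position. The block $I_0\times J_0$ contains a bad position with probability at most $(r+1)^2\eta\le\beta/4$. More than a $\pi/64$ fraction of the columns is spoiled with probability at most $64(r+1)\eta/\pi\le\beta/4$. Suppose neither happens.

Enumerate the $K^{(r+1)^2}$ ways to fill $I_0\times J_0$ from the lists. By Assumption~\ref{as:gp}, the singular fillings are exactly the $K$ blocks $M_k(I_0,J_0)$. We treat each of them separately, so fix $k$.

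Let $\calV\subset\real^{r+1}$ be the column space of $M_k(I_0,J_0)$. It has dimension $r$ and contains every vector $v_j=M_k(I_0,j)$. Because all $r\times r$ minors are nonzero, any $r$ of the $v_j$ form a basis of $\calV$, and any $r$ coordinates determine an element of $\calV$. For each row $i$ there is a linear functional $f_i$ on $\calV$ with $M_k(i,j)=f_i(v_j)$ for all $j$, and any $r$ of these functionals are independent.

For each column $j$, let $\hat v_j$ be a filling of $I_0\times\{j\}$ from the lists that lies in $\calV$, or zero if there is none. If $j$ is not spoiled, then $\hat v_j=v_j$. Indeed, $v_j$ is such a filling. Any such filling forms a singular block with $r$ columns of $M_k(I_0,J_0\setminus\{j\})$, so all its labels are $k$.

\paragraph{A second sample.}
Let $m=\lceil(16/\pi)(r+\log_2(32nK/\beta))\rceil$. This is $\Gamma^{O(1)}$, and so at most $\min(n_1,n_2)/2$ for large $C$. Consider a fresh sequence of uniform positions, and in each row and each column keep the first $m$ distinct ones. The kept positions of a row or column form a uniform $m$-subset of it, independent of the labels and of the earlier steps. Chernoff bounds give the following.
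\begin{itemize}
\item Until a row or column is full, each draw adds a position to it with probability at least $1/(2n)$. So it is full after $8nm$ draws, except with probability $e^{-m}$.
\item A row or column has at least $\pi m/2$ kept entries with a given label, except with probability $e^{-\pi m/8}$.
\item Given that at most a $\pi/64$ fraction of the columns is spoiled, a row has at most $\pi m/8$ kept entries in spoiled columns, except with probability $2^{-\pi m/8}$.
\end{itemize}
The algorithm makes $8nm$ draws. Summed over all rows, columns and labels, these failure probabilities are at most $\beta/4$. Suppose no failure occurs, and note that $\pi m/8\ge r+1$.

\paragraph{All rows.}
For row $i$, solve the equations $f(\hat v_j)=Y_{ij}$ on each $r$-subset of the kept columns whose vectors $\hat v_j$ form a basis of $\calV$. Accept a solution if it satisfies the equations of at least $\pi m/4$ kept columns. At least $3\pi m/8$ kept columns are unspoiled and have label $k$ in this row, so $f_i$ is found and accepted.

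Conversely, an accepted $f$ satisfies $f(v_j)=Y_{ij}$ on a set $J$ of $r+1$ unspoiled columns. Choose $r$ rows $I'\subseteq I_0\setminus\{i\}$. On $\calV$, the functional $f$ is a linear combination of the coordinates in $I'$. The block formed by $M_k(I',J)$ and $Y(i,J)$ is therefore singular, and all its labels are $k$. Hence $f$ and $f_i$ agree on a basis, and $f=f_i$.

\paragraph{All columns.}
For column $j$, search for a set $I$ of $r+1$ kept rows and a vector $v\in\calV$ with $f_i(v)=Y_{ij}$ for all $i\in I$. A solution exists, since at least $r+1$ kept entries have label $k$. For any solution, $Y(I,j)$ and all columns of $M_k(I,\cdot)$ lie in the image of $\calV$ under $(f_i)_{i\in I}$, which has dimension $r$. So $Y(I,j)$ forms a singular block with $r$ other columns of $M_k(I,\cdot)$, and all its labels are $k$. Independence of any $r$ functionals gives $v=v_j$.

We now know $M_k(i,j)=f_i(v_j)$ for all $i$, $j$ and $k$. The values at each position are distinct, so each observed entry reveals its label. The total failure probability is at most $\beta$. The enumerations have size at most $K^{(r+1)^2}+m^{r+1}\le\Gamma^{O(r^2)}$, and each step is exact rational linear algebra.
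\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}

\ThmHard*
\begin{proof}
The reduction is in the style of \citet{daniely2013}. Suppose an algorithm uses at most $n\Lambda^C$ samples and $(n\Lambda)^{O(1)}$ time. Take $p$ from Assumption~\ref{as:hard} with $a=C+2$. Let $n_1=n_2=\binom rp$, and index the columns by the $p$-subsets of $[r]$. Give each row $i$ an independent uniform secret $x^i\in\{0,1\}^r$. The matrix $M(i,j)=\sum_{l\in j}x^i_l$ has rank at most $r$.

To generate a triple, draw $(i,j)$ uniformly and flip the parity of $M(i,j)$ with probability $0.1$. Then let $y$ be uniform among the elements of $\{0,\dots,p\}$ with the resulting parity. There are $(p+1)/2$ of them. Put $\rho=2/(p+1)$, $K=1$, $B=p$, $\Delta=1/5$ and $\epsilon=0.08\rho$. The matrix $M$ shows that $\OPT\ge0.9\rho$.

Round the output $F$ to integers, and let $\psi$ be the fraction of positions at which it has the parity of $M$. Then $\fit_{(1+\epsilon)\Delta}(F)\le\rho(0.1+0.8\psi)$. The guarantee $\E\,\fit_{(1+\epsilon)\Delta}(F)\ge0.82\rho$ thus gives $\E\psi\ge0.9$.

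Given examples for an unknown secret $x$, choose a uniform row $i^*$ to carry it, and draw the other secrets ourselves. Each sample in row $i^*$ can be generated from one example. Since $p$ is a constant, $\Lambda$ is a constant multiple of $r$. For large $r$, the expected number of samples in row $i^*$ is at most $2\Lambda^C\le r^{C+1}$. It exceeds $r^{C+2}$ with probability at most $1/r$, and in that case we stop and guess.

Without stopping, the secrets and the samples would be jointly independent of $i^*$. So the parity of the rounded entry $F(i^*,j)$ is correct at a fresh $j$ with probability at least $0.9-1/r$. The running time is polynomial in $r$, which contradicts Assumption~\ref{as:hard}.
\end{proof}

\end{document}
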